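\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{pr}[thm]{Problem}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Qsat}{Q_{\mathrm{sat}}}
\DeclareMathOperator{\cone}{cone}

\title{A short proof of the Takemura--Yoshida theorem\\
on holes and saturation points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does a finitely generated subsemigroup of $\Z^d$ miss only finitely
many points of its saturation? For pointed semigroups, Takemura and
Yoshida showed that this property is equivalent to each of four conditions
on saturation points. We give a short, direct proof of the whole
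equivalence. If every extreme ray of the cone carries a saturation point,
then one explicit bounded set contains all holes, all non-saturation
points and all minimal saturation points. If some extreme ray carries
none, then the multiples of one generator on that ray show that every
condition fails. Only two textbook facts about real polyhedral cones are
quoted.
\end{abstract}

\begin{quotation}
\noindent\textit{Key words and phrases:}
affine semigroup, conductor, extreme ray, hole, integer feasibility,
saturation point
\end{quotation}

\section{Introduction}

Fix a matrix $A\in\Z^{d\times n}$ and let the right-hand side $b$ vary in
the system
\begin{equation}\label{eq:system}
Ax=b,\qquad x\ge 0,\qquad x\in\Z^n .
\end{equation}
A vector $b$ is a \emph{hole} if \eqref{eq:system} has no solution
although $Ax=b$ has both a nonnegative real solution and an integer
solution. When $A$ is a row of coprime positive integers there are finitely
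many holes, and the Frobenius problem asks for the largest. With two rows
there can already be infinitely many.

\begin{pr}\label{problem}
Characterize the matrices $A$ which have finitely many holes.
\end{pr}

In 2006, Takemura and Yoshida \cite[Theorem 2.5]{TY} answered
Problem~\ref{problem} with the equivalence of five statements, recalled
below as Theorem~\ref{main}. Their proof passes through fundamental holes
and six auxiliary results. It also quotes the criterion of Jeroslow
\cite{J} and Hemmecke and Weismantel \cite{HW} for a monoid to be finitely
generated, a theorem on integral generating sets of polyhedra from
\cite{BW}, and the existence of saturation points from \cite{MS}.
Remarks 3.2 and 3.6 of \cite{TY}, due to Miller, replace some of the
auxiliary results by arguments with modules over the semigroup ring. The
sequel \cite{TY2} studies saturation points face by face, relying on the
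finiteness of the set of fundamental holes and on Hilbert's basis theorem.

In later years, parts of the theorem have reappeared in other language.
In 2012, Katth\"an \cite{Ka} described the set of holes by means of
associated primes. In 2019, D\'iaz-Ram\'irez et al.\
\cite[Theorem 9]{DGMV} characterized the semigroups which are cofinite in
their integer cones. In 2024, Cisto \cite[Theorem 10]{C} characterized the
cofinite ideals of an affine semigroup by reduction to a theorem on
generalized numerical semigroups. In the same year Garc\'ia-Garc\'ia,
Tapia-Ramos and Vigneron-Tenorio \cite[Section 1]{GTV} related finite
generation and cofiniteness of ideals to extreme rays, using the finite
generation criterion in the form \cite[Corollary 2.10]{BG}. The proof in
\cite{TY} is the only earlier proof of the complete equivalence that we
know.

The proof given here needs no fundamental holes, Hilbert bases, semigroup
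rings or finite generation criterion, and it quotes no result about
semigroups or lattice points. Its main step bounds the three sets in the
theorem together: a lattice point of the cone which stays in the cone
after a nonzero saturation point is subtracted \emph{twice} belongs to none
of them. The individual devices are familiar, and Remark~\ref{credit} gives
their sources. Our contribution is the observation that they suffice for
the whole theorem.

Section~\ref{sec:notation} states the theorem and gives two examples.
Section~\ref{sec:exist} contains the only lemma, and
Section~\ref{sec:proof} proves the theorem. Section~\ref{sec:appl}, which
the proof does not use, recovers the finiteness tests of \cite{TY} as a
consequence.

\section{Notation and statement of the theorem}\label{sec:notation}

We keep the notation of \cite{TY}. Write $a_1,\dots,a_n$ for the columns of
$A$, put $\N=\{0,1,\dots\}$, and let $\cone(X)$ consist of all finite
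linear combinations of points of $X$ with nonnegative real coefficients.

\begin{defn}
The columns generate the semigroup $Q=A\N^n$, the lattice $L=A\Z^n$ and the
cone $K=A\R_+^n$. From these we form
\begin{align*}
\Qsat&=K\cap L &&\text{(the saturation)},\\
H&=\Qsat\setminus Q &&\text{(the holes)},\\
S&=\{s\in Q: s+\Qsat\subset Q\} &&\text{(the saturation points)},\\
\bar S&=Q\setminus S &&\text{(the non-saturation points)}.
\end{align*}
A point $s\in S$ is $S$-minimal if there is no $t\in S$ with $t\ne s$ and
$s-t\in S$. The $S$-minimal points form the set $\min(S;S)$.
\end{defn}

The standing hypothesis of \cite{TY}, and of this paper, is that $K$ is
pointed: some rational vector $c$ satisfies $c\cdot a_i>0$ for all $i$. We
scale $c$ to be integral. Then $c\cdot x$ is a positive integer for every
nonzero $x\in\Qsat$.

A ray $R=\R_+v$, with $0\ne v\in K$, is \emph{extreme} if a sum of points
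of $K$ lies in $R$ only when every summand does. In particular each extreme
ray contains a column of $A$, so there are finitely many. We use two facts
from convexity \cite[Corollary 7.1a and Section 8.8]{Sch}.
\begin{itemize}
\item[(C1)] A cone generated by finitely many integer vectors is rational
polyhedral, that is, it is the solution set of finitely many weak
homogeneous linear inequalities with rational coefficients. In particular
it is closed.
\item[(C2)] A pointed polyhedral cone is generated by its extreme rays.
\end{itemize}

\begin{thm}[Takemura and Yoshida]\label{main}
The five statements below are either all true or all false.
\begin{enumerate}
\item\label{s1} The set $\min(S;S)$ is finite.
\item\label{s2} The cone $\cone(S)$ is rational polyhedral.
\item\label{s3} Every extreme ray of $K$ meets $S$.
\item\label{s4} The set $H$ is finite.
\item\label{s5} The set $\bar S$ is finite.
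\end{enumerate}
\end{thm}

Two matrices taken from \cite{TY} illustrate the two halves of the proof.

\begin{ex}
For $A=(3\ 5\ 7)$ the least saturation point is $s=5$, and
\[
H=\{1,2,4\},\qquad \bar S=\{0,3\},\qquad \min(S;S)=\{5,6,7,8,9\}.
\]
Together these are exactly the integers in the interval $[0,2s)$.
\end{ex}

\begin{ex}
For
\[
A=\begin{pmatrix}1&1&1&1\\0&2&3&4\end{pmatrix}
\]
we have $S=\{(i,j)\in\Z^2: 2\le j\le 4i\}$, which misses the ray through
$(1,0)$. For each $m\ge1$, the point $(m,0)$ is a non-saturation point,
$(m,1)$ is a hole and $(m,2)$ is $S$-minimal. The point $(1,0)$ lies in the
closure of $\cone(S)$ but not in $\cone(S)$.
\end{ex}

\section{Existence of saturation points}\label{sec:exist}

The following lemma is classical; see \cite{Kh} and \cite[Chapter 2]{BG}.
We include the usual proof.

\begin{lemma}\label{lem}
The set $S$ is nonempty, and $S+\Qsat\subset S$.
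\end{lemma}

\begin{proof}
Let $F$ be the finite set of points of $L$ of the form
$\sum_i\lambda_ia_i$ with $0\le\lambda_i<1$. Splitting coefficients into
fractional and integer parts gives
\begin{equation}\label{eq:round}
\Qsat=F+Q .
\end{equation}
Each $f\in F$ lies in $L$, so $f+q_f\in Q$ for some $q_f\in Q$. The point
$s=\sum_{f\in F}q_f$ of $Q$ then satisfies $s+F\subset Q$, and $s\in S$ by
\eqref{eq:round}.

For the inclusion, let $s\in S$ and $y\in\Qsat$. Then $s+y\in Q$ and
$s+y+\Qsat\subset s+\Qsat\subset Q$, so $s+y\in S$.
\end{proof}

In particular $0\in S$ forces $S=\Qsat$. Statement~\ref{s3} therefore has
the same meaning whether or not the origin is counted as a point of a ray.

\section{Finiteness of holes, non-saturation points, and minimal
saturation points}\label{sec:proof}

We show that statement~\ref{s3} implies the other four, and that its
failure implies the failure of each of them.

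\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Suppose that statement~\ref{s3} holds.} Choose nonzero points
$s_1,\dots,s_k\in S$, one on each extreme ray. They generate $K$ by (C2).
Thus $\cone(S)=K$, and (C1) gives statement~\ref{s2}.

Write any $x\in\Qsat$ as $\sum_j\lambda_js_j$ with real $\lambda_j\ge0$. If
some $\lambda_j\ge2$, then $x-2s_j\in K\cap L=\Qsat$. Adding $s_j$ once and
then again, we get $x-s_j\in S$ and $x\in S$ from Lemma~\ref{lem}. So $x$
is a saturation point which is not $S$-minimal. Hence
\begin{equation}\label{eq:box}
H\cup\bar S\cup\min(S;S)\ \subset\
\Bigl\{\,\sum_{j=1}^k\lambda_js_j:\ 0\le\lambda_j<2\,\Bigr\}.
\end{equation}
A bounded subset of $\Z^d$ is finite, so statements~\ref{s1}, \ref{s4}
and~\ref{s5} hold.

\medskip
\emph{Suppose that statement~\ref{s3} fails.} Let $R$ be an extreme ray
disjoint from $S$, and let $a$ be a column of $A$ on $R$. Below, $m$ runs
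over the positive integers.

\smallskip
\noindent\emph{Statement~\ref{s5} fails.} Every multiple $ma$ lies in
$Q\cap R\subset\bar S$.

\smallskip
\noindent\emph{Statement~\ref{s4} fails.} Since $ma\in\bar S$, the set
$ma+\Qsat$ contains a hole $h_m$. As $c\cdot h_m\ge m$, there are
infinitely many holes.

\smallskip
\noindent\emph{Statement~\ref{s2} fails.} By Lemma~\ref{lem} there is a
point $s\in S$, and $s+ma\in S$. The points $(s+ma)/m$ of $\cone(S)$
converge to $a$. But $a\notin\cone(S)$, because $R$ is extreme and disjoint
from $S$. So $\cone(S)$ is not closed.

\smallskip
\noindent\emph{Statement~\ref{s1} fails.} Since $0\notin S$, a point
$x\in S$ which is not $S$-minimal is a sum of two points of $S$, each
having a smaller inner product with $c$. By induction on $c\cdot x$, every
$x\in S$ is a sum of $S$-minimal points. Thus $\min(S;S)$ generates
$\cone(S)$. This cone is not closed, so $\min(S;S)$ is infinite by (C1).
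\end{proof}

\begin{rmk}\label{credit}
Subtracting a generator whose coefficient is large is the device in the
standard proof of Gordan's lemma, and it is applied to fundamental holes in
\cite[Proposition 3.1]{TY}. The closest predecessor of \eqref{eq:box} is
the last step in the proof of \cite[Theorem 9]{DGMV}, which confines the
holes to the corresponding set with $0\le\lambda_j\le1$. Doubling that set
captures $\min(S;S)$ as well, and this is what removes the finite
generation criterion. The argument that statement~\ref{s5} fails is the one
in \cite{TY}. Translating a point of an ideal along a ray also occurs in
\cite[Theorem 3.5]{TY2} and \cite[Lemma 5]{GTV}. The last induction is the
usual proof that irreducible elements generate a positively graded
semigroup.
\end{rmk}

\section{Application to finiteness tests}\label{sec:appl}

In \cite{TY} the theorem is deduced from a test for the finiteness of $H$.
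The deduction can now be reversed.

\begin{cor}
Let $G\subset\Qsat$ be such that $G\cup Q$ generates the semigroup $\Qsat$,
and let $E$ be a set of columns of $A$ which meets every extreme ray. Then
$H$ is finite if and only if for all $g\in G$ and $a\in E$ there is an
$m\in\N$ with $g+ma\in Q$.
\end{cor}

\begin{proof}
If $H$ is finite, the points $g+ma$ cannot all be holes. For the converse,
fix $a\in E$. The points $x\in\Qsat$ with $x+ma\in Q$ for all large $m$
form a semigroup containing $G\cup Q$, so they exhaust $\Qsat$. As $F$ is
finite, $ma+F\subset Q$ for some $m\ge1$, and then $ma\in S$ by
\eqref{eq:round}. Thus statement~\ref{s3} of Theorem~\ref{main} holds, and
$H$ is finite.
\end{proof}

Taking for $G$ the fundamental holes of \cite{TY} gives Theorem 3.3 and
Corollary 3.5 of that paper. Taking a Hilbert basis of $\Qsat$ gives its
Theorem 3.7 and Corollary 3.8.

\end{document}
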